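# DEAD ENDS IN A PROBLEM OF SMIRNOV

Claude

*Autonomous unpublished manuscript*

# A REINFORCED WALK INTERPRETATION

## ABSTRACT

Objects of $k$ classes are placed in a chain one at a time, each drawn uniformly from the remaining objects whose class differs from that of its predecessor. This paper determines asymptotically how many objects are left when the drawing stops. For three classes of $n$ objects each, the chain is completed with probability asymptotic to $\frac{3\sqrt3}{2\pi}\frac{\log\log n}{\log n}$, and the number left obeys a local limit law on the scale $\log n$, with a Bessel density. For any fixed number $k\ge4$ of equal classes, the probability of completion has a positive limit. For class sizes in fixed positive proportions, the limiting fraction left is given by a product formula.

## 1. INTRODUCTION

Smirnov's problem asks for the number of chains that can be formed from given objects of several classes when neighbors must belong to different classes. In Ref. [12] Sarmanov and Zaharov gave limit results for three classes and for classes of equal size. In Ref. [1] Alter and Lientz represented the chains as the terminal vertices of rooted trees. If such a tree is grown without looking ahead, some branches end early, because every unused object belongs to the class just placed. This raises the following question: how likely is a random descent of the tree to reach the bottom, and how far short does it fall?

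The purpose of this paper is to answer that question. With two equal classes the descent always succeeds. With a fixed number $k\ge4$ of large equal classes its probability of success tends to a positive limit. With three equal classes, and only then, the probability tends to zero.

Lists without immediate repetitions are used in psychological experiments, and biases in generating them are discussed in Ref. [3]. No earlier limit theorem for the number of objects left is known to the writer. The closest results concern diminishing urns, such as those of Ref. [4], in which the rule of drawing does not depend on the preceding draw.

The main tool is that the descent, reversed in time, is the vertex-reinforced random walk of Pemantle [9]. On a complete graph that walk visits the vertices with equal limiting frequencies, and Ref. [8] bounds the speed of convergence. Here a local limit theorem is needed, uniformly over very unbalanced starting points.

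Several ideas are borrowed. Kingman and Volkov [6] solved a diminishing urn by reversing it into a growing one. The embedding of an urn in birth processes is due to Athreya and Karlin [2], in whose work logarithmic critical variances also appear. The replacement of birth processes by Poisson processes with gamma distributed scales goes back to Kendall [5], and was applied to edge reinforcement by Sabot and Tarrès [11].

## 2. A RANDOM DESCENT OF THE TREE

Suppose there are $k\ge3$ classes. Let $r=(r_1,\dots,r_k)$ count the objects not yet placed, and let $e_j$ be the $j$th unit vector.

**Definition 1:** A *state* is a pair $(r,i)$, where $i$ is the class last placed. Its *level* is $N=r_1+\dots+r_k$. The *descent* draws its first object uniformly. It then moves from $(r,i)$ to $(r-e_j,j)$, $j\ne i$, with probability $r_j/(N-r_i)$, and stops when $r_i=N$.

**Definition 2:** The *remainder* $L$ is the level at which the descent stops. It is written $L_{k,n}$ when each class begins with $n$ objects. In that case the descent may be started at $((n,\dots,n),i)$ with $i$ uniform.

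**Example.** Let $k=3$ and $n=2$. Besides the 30 complete chains counted in Ref. [1], there are six dead ends, of the form $ABABC$. Together they have probability $\frac13\cdot\frac13$, so $P(L_{3,2}=0)=8/9$.

**THEOREM 1:** Fix $k\ge3$ and $a_1\ge\dots\ge a_k>0$. If class $j$ has $a_jm+o(m)$ objects, then as $m\to\infty$,
$$\frac Lm\to a_1\prod_{j=2}^k\Big(1-\frac{a_j}{a_1}\Big)\quad\text{in probability.}$$

**THEOREM 2:** Fix $k\ge4$. Then $L_{k,n}$ converges in distribution as $n\to\infty$, and $\lim P(L_{k,n}=0)>0$. Moreover $P(L_{k,n}>\ell)\le Ce^{-c\ell}$, with positive constants depending only on $k$.

**THEOREM 3:** Let
$$f(w)=\frac{3\sqrt3}{2\pi}\,e^{w}K_0(2w),\qquad\text{where}\quad K_0(2w)=\frac12\int_0^\infty e^{-w(\xi+1/\xi)}\frac{d\xi}{\xi}.$$
For every fixed $B$, uniformly over integers $0\le\ell\le B\log n$,
$$P(L_{3,n}=\ell)=\frac{1+o(1)}{\log n}\,f\Big(\frac{\ell+1}{\log n}\Big)\qquad(n\to\infty).$$
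The ratio $L_{3,n}/\log n$ converges in distribution to the law with density $f$ on $(0,\infty)$, and
$$P(L_{3,n}=0)=\frac{3\sqrt3}{2\pi}\cdot\frac{\log\log n+O(1)}{\log n}.$$

The following notation is used below. For a vector $y$, let $y^\circ$ be its orthogonal projection on the hyperplane of coordinate sum zero. Put $x=r^\circ$ and $v_j=e_j^\circ$. Let $\varphi_\tau$ be the centered normal density on this hyperplane with variance $\tau$ in every direction. Put
$$\lambda=\log n,\qquad N_0=\lceil\lambda^{20}\rceil.$$
The positive constants $c,C$ may change from line to line.

## 3. PRELIMINARY ESTIMATES

Define
$$q_j=\log\frac{r_j}{N-r_j},\qquad \tilde q_j=q_j+\frac{1\{i=j\}}{N-r_j}.$$

**LEMMA 1:** Fix $\varepsilon>0$. If $N$ is large and every $r_j\ge\varepsilon N$, one step changes $\tilde q_j$ by $O(1/N)$, and the expected change is
$$\frac1{N-r_j}-\frac1{N-r_i}+O(N^{-2}).$$

**PROOF:** Expanding the logarithms shows that the change is
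$$\frac1{N-r_j}-\frac{1\{j\text{ is drawn}\}}{r_j}-\frac{1\{i=j\}}{N-r_i}+O(N^{-2}).$$
The second fraction has expectation $1\{i\ne j\}/(N-r_i)$. Q.E.D.

Let $\delta=\max q_j-\min q_j$, with $\delta=\infty$ if a class is empty. Since $\log(p/(1-p))$ has slope at least 4, each $|x_j|\le\delta N/4$.

**LEMMA 2:** Let each class begin with $n$ objects.

(a) If $k=3$, then with probability $1-O(e^{-c\lambda^3})$ the descent reaches level $N_0$ and has $|x|\le\lambda^2\sqrt N$ at every level $N\ge N_0$.

(b) If $k\ge4$, there is $\theta_0\in(0,1/k]$ with the following property. For $N_*\le kn$ and $0<\theta\le\theta_0$, the descent reaches level $N_*$ with $\delta\le\theta$, except with probability at most $Ce^{-c\theta^2N_*}$.

**PROOF:** Put $\beta=1/(k-1)$ and fix two classes $j,h$. When $\delta\le1/k$, Lemma 1 applies, and
$$\frac1{N-r_j}-\frac1{N-r_h}=\frac{e^{q_j}-e^{q_h}}N=\frac{\beta(q_j-q_h)+O(\delta^2)}N.$$
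Hence a step changes $N^\beta(\tilde q_j-\tilde q_h)$ by $O(N^{\beta-1})$, with expected change $O(N^{\beta-1}(\delta^2+1/N))$.

Choose thresholds $\theta_N\le1/k$, and stop at the first level where $\delta>\theta_N$. Up to and including that level,
$$N^\beta(q_j-q_h)=W_N+O\Big(N^{\beta-1}+\sum_{m>N}m^{\beta-1}\theta_m^2\Big).\tag{1}$$
Here $W$ is a martingale started at zero, whose increment at level $m$ is $O(m^{\beta-1})$.

For (a), take $\theta_N=\lambda^2N^{-1/2}$ for $N\ge N_0$. The error in (1) is $o(1)$, so stopping requires $|W|\ge\lambda^2/2$ for some pair $j,h$. The squared increment bounds sum to $O(\lambda)$. Azuma's maximal inequality gives (a).

For (b), it may be assumed that $\theta^2N_*$ exceeds a large constant. Take $\theta_N=\theta(N_*/N)^{2/5}$ for $N\ge N_*$. The error in (1) is $O(N^{\beta-1}+N^\beta\theta_N^2)$, which is at most $N^\beta\theta_N/2$ if $\theta_0$ is small. Since $\beta<1/2$, the squared increment bounds above level $N$ sum to $O(N^{2\beta-1})$. The probability of stopping in $[2^uN_*,2^{u+1}N_*)$ is therefore at most $C\exp(-c\theta^2N_*2^{u/5})$. Summing over $u\ge0$ gives (b). Q.E.D.

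Note: The series $\sum m^{2\beta-2}$ diverges for $k=3$ and converges for $k\ge4$. This is the source of the difference between Theorems 2 and 3.

**Definition 3:** The *uniform walk* moves from $(r,i)$ to each $(r-e_j,j)$, $j\ne i$, with probability $1/(k-1)$. Negative coordinates are allowed.

**LEMMA 3:** Let the uniform walk take $s\ge1$ steps from a state with $x=x_0$.

(a) The probability that $|x-x_0|$ ever exceeds $u\sqrt s$ is at most $Ce^{-cu^2}$.

(b) Uniformly over states $(r,i)$ lying $s$ levels lower, the probability of ending at $(r,i)$ is
$$k^{-1/2}\varphi_{s(k-2)/k^2}(x-x_0)+O(s^{-k/2}).$$

**PROOF:** The vector $x+v_i/k$ is a martingale with bounded increments, which gives (a).

Part (b) is the classical local theorem for Markov chains [7], with a remainder. Let $A(\omega)$ have entries $1\{i\ne j\}\zeta_j/(k-1)$, where $\zeta_j=\exp(\sqrt{-1}\,\omega_j)$. If its spectral radius is 1, Wielandt's theorem applied to the cycles of length two shows that all products $\zeta_i\zeta_j$, $i\ne j$, agree. Then all the $\zeta_j$ agree. Thus only a neighborhood of the origin contributes to the Fourier inversion integral, apart from an exponentially small error.

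In equilibrium $v_i$ has variance $1/k$ in every direction of the hyperplane, and autocorrelations $(-\beta)^t$. The limiting variance per step is therefore $(1-\beta)/(k(1+\beta))=(k-2)/k^2$. For small $\omega$ in the hyperplane, the leading eigenvalue is
$$\exp\Big(-\frac{k-2}{2k^2}|\omega|^2+O(|\omega|^3)\Big),$$
and its spectral projection has entries $1/k+O(|\omega|)$. The lattice of possible $x$ has covolume $\sqrt k$, and inversion gives (b). Q.E.D.

**LEMMA 4:** Suppose a path of $s$ steps starts at level $N\ge2s$ and has $|x|\le X\le N/(4k)$ throughout. Its probability for the descent is its probability for the uniform walk multiplied by $\exp O((X^2+s)/N)$.

**PROOF:** A step from class $i$ to class $j$ at level $m$ contributes
$$\frac{kx_j+k\beta x_i}{m}+O(X^2/N^2)$$
to the logarithm of the ratio. Since $|x-v_j|^2=|x|^2-2x_j+1-1/k$, all partial sums of the terms $x_j$ are $O(X^2+s)$. After the first step, each term $x_i$ equals the preceding term $x_j$ minus $1-1/k$, so their partial sums obey the same bound. Summation by parts against the monotone weights $1/m$ finishes the proof. Q.E.D.

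## 4. UNEQUAL CLASSES, AND FOUR OR MORE EQUAL CLASSES

**PROOF OF THEOREM 1:** Divide the counts and the number of steps by $m$, interpolate linearly, and hold the path constant after it stops. These paths are uniformly Lipschitz, so their laws are tight. Let $\rho(t)$ be a subsequential limit, put $S=\sum\rho_j$, and let $t_*$ be the first time a coordinate vanishes. Before $t_*$, $S'=-1$.

While all counts exceed $\varepsilon m$, the martingale parts in Lemma 1 have variance $O(1/m)$, and the errors sum to $O(1/m)$. Hence, almost everywhere before $t_*$,
$$\frac d{dt}\log\frac{\rho_j}{S-\rho_j}-\frac1{S-\rho_j}=\frac{S\rho_j'}{\rho_j(S-\rho_j)}$$
does not depend on $j$. Thus $\rho_j'=-\kappa\rho_j(S-\rho_j)$ for some $\kappa(t)>0$. (Related quadratic systems are studied in Ref. [10].)

Put $y_j=(\rho_1\cdots\rho_k)^\beta/\rho_j$, so that $\rho_j=\prod_{h\ne j}y_h$. The counts are then the face areas of a box with sides $y_j$. Differentiation gives $y_j'=-\kappa\rho_jy_j$, which is the same for all $j$. All sides therefore shrink equally until the shortest, $y_1$, vanishes at $t_*$. At that time $\rho_j=0$ for $j\ge2$, and
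$$\rho_1=\prod_{j\ge2}\big(y_j(0)-y_1(0)\big)=a_1\prod_{j\ge2}(1-a_j/a_1).$$
The theorem follows, because $r_1-1-\sum_{j\ge2}r_j\le L\le N$ at every stage of the descent. Q.E.D.

**PROOF OF THEOREM 2:** The tail bound is Lemma 2(b) with $\theta=\theta_0$.

The same lemma gives a fixed level $N\ge3$ which, whenever $kn\ge N$, is reached with all $r_j\le N/2$ with probability at least $1/2$. By Dirac's theorem on Hamiltonian cycles, the remaining objects can then be arranged in a circle with neighbors of different classes. Opening the circle at an object not of the last class gives a completion. Hence $P(L_{k,n}=0)\ge N^{-N}/2$.

It remains to prove convergence. Fix $\varepsilon>0$, and call a state *central* if $|x|\le B\sqrt N$. By Lemma 2(b), $B$ can be chosen so that each sufficiently large level $N\le kn$ is reached in a central state with probability at least $1-\varepsilon$.

Take two central states at a large even level $N$. By Lemma 3(b), the laws at level $N/2$ of the uniform walks from these states have common mass at least some $p_0(B)>0$. By Lemma 3(a), there is $B'$ such that discarding the paths on which $|x|$ exceeds $B'\sqrt N$ leaves common mass at least $p_0/2$. By Lemma 4, the two descents can therefore be coupled to meet at level $N/2$ with probability at least some $p(B)>0$.

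Now take $J$ consecutive large dyadic levels, and descents with any two sufficiently large values of $n$. Use this coupling at each of those levels where both are central, and run them together once they meet. By Markov's inequality, both are central at $J/2$ or more of the levels with probability at least $1-4\varepsilon$. Their remainders thus differ with probability at most $4\varepsilon+(1-p)^{J/2}$. The laws of $L_{k,n}$ form a Cauchy sequence in total variation. Q.E.D.

## 5. A REINFORCED WALK INTERPRETATION

From now on there are three classes of $n$ objects, and $\{i,j,l\}=\{1,2,3\}$. A state is *interior* if all its counts are positive.

**Definition 4:** The *ascent* moves from an interior state $(r,i)$ to $(r+e_i,j)$ with probability $r_j/(r_j+r_l)$. Its transition operator is denoted by $Q$.

In terms of the weights $r^+=r+e_i$, this is the vertex-reinforced walk on a triangle. The walker chooses one of the other two vertices with probability proportional to its weight, and adds one to that weight.

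For an interior state $z=(r,i)$, let $g(z)$ be the probability that the descent visits $z$, and put
$$\mu(z)=\frac1{r_j}+\frac1{r_l},\qquad H(z)=\frac{g(z)}{\mu(z)}.$$
Let $z'=(r+e_i,j)$. Then $\mu(z')$ times the probability of descending from $z'$ to $z$ equals $1/r_l$. So does $\mu(z)$ times the probability of ascending from $z$ to $z'$. Decomposing $g(z)$ according to the preceding state gives the exact identity
$$H=QH\qquad\text{at all interior states of level below }3n.\tag{2}$$

Write $\chi(Y)=\exp(-3|Y|^2/(2\lambda))$.

**LEMMA 5:** Uniformly over interior states $z$ of level $N_0$,
$$\lambda H(z)=\frac{\sqrt3}{4\pi}\,\chi\big(x\sqrt{3/N_0}\big)+O(\lambda^{-1/2}).$$

**PROOF:** Put $s=\lfloor n^{9/10}\rfloor$ and $N_1=3n-s$. For $N_0\le N\le N_1$ define
$$\tau=\frac19\log\frac{3n}N,\qquad G(x,N)=\frac1{6\sqrt3}\,\varphi_\tau\big(x/\sqrt N\big).$$
It will be shown that $H$ is close to $G$ at level $N_1$, and that (2) carries this down to level $N_0$.

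*The first $s$ steps.* Apply Lemma 4 to paths cut off when $|x|$ first exceeds $\lambda\sqrt s$. With Lemma 3(a), this shows that the descent leaves that ball within $s$ steps with probability $O(e^{-c\lambda^2})$. Lemmas 3(b) and 4 then give, at level $N_1$,
$$g=\big(1+O(\lambda^2n^{-1/10})\big)3^{-1/2}\varphi_{s/9}(x)+O(s^{-3/2}).$$
At this level $\tau=(s/(9N_1))(1+O(s/n))$ and $1/\mu=O(n)$. Inside the ball, $\mu=(6/N_1)(1+O(\lambda\sqrt s/n))$. Outside it both normal densities are negligible. Hence
$$H=\big(1+O(n^{-1/11})\big)G+O(n^{-1/3})\qquad\text{at level }N_1.\tag{3}$$

*An approximate solution of (2).* Let $\Lambda=1$ for $N\le n$ and $\Lambda=n^{2/5}$ otherwise. A derivative of $G$ of order $a$ in $x$ and $b$ in $N$ equals $N^{-a/2-b}G$ times a polynomial in $x/\sqrt{N\tau}$ and $\tau^{-1/2}$. Its degree in $\tau^{-1/2}$ is at most $a+2b$. For $a+b\le3$ the derivative is therefore $O(\Lambda N^{-a/2-b})$.

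Let $D_i=v_i\cdot\nabla_x$, and put
$$R_i=\partial_NG+\frac16D_i^2G+\frac{x_j-x_l}{2N}(D_j-D_l)G.$$
One has $\sum D_i=0$, $\sum D_i^2=\Delta_x$, and $\sum_i(x_j-x_l)(v_j-v_l)=3x$. The heat equation for $\varphi_\tau$ gives
$$\sum_iR_i=3\Big(\partial_NG+\frac{\Delta_xG}{18}+\frac{x\cdot\nabla_xG}{2N}\Big)=0.$$

Let $\mathcal D$ be the set of interior states with $N_0\le N<N_1$ and $|x|\le\lambda^2\sqrt N$. The ascent takes $(x,N)$ to $(x+v_i,N+1)$. In $\mathcal D$ it chooses $j$ with probability
$$\frac12+\frac{3(x_j-x_l)}{4N}+O(\lambda^4/N).$$
Regard $G$, $D_iG$ and $R_i$ as functions of the state $(r,i)$. With errors $O(\lambda^4\Lambda N^{-3/2})$, Taylor's formula gives
$$\begin{aligned}
(Q-I)G&=D_iG+\tfrac12D_i^2G+\partial_NG,\\
(Q-I)D_iG&=-\tfrac32D_iG-\tfrac12D_i^2G+\frac{3(x_j-x_l)}{4N}(D_j-D_l)G,\\
(Q-I)R_i&=-\tfrac32R_i.
\end{aligned}$$
Thus $F=G+\frac23(D_iG+R_i)$ satisfies $QF-F=O(\lambda^4\Lambda N^{-3/2})$ in $\mathcal D$. These bounds sum over all levels to $O(\lambda^{-6})$. Also $F-G=O(\Lambda N^{-1/2})$ when $|x|\le\lambda^2\sqrt N$.

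*Comparison.* If $N_0\le N\le N_1$ and $|x|>\lambda^2\sqrt N$, then $F$ and $G$ are $O(1/n)$ by normal decay, and $H=O(1/n)$ by Lemma 2(a). Together with (3), this gives
$$|H-F|\le Cn^{-1/11}F+Cn^{-1/10}$$
at every state where the ascent can leave $\mathcal D$.

Start the ascent from $z\in\mathcal D$ of level $N_0$, and stop it on leaving $\mathcal D$. The expected final value of $H$ is $H(z)$ by (2). That of $F$ is $F(z)+O(\lambda^{-6})$. Hence $H=G+O(\lambda^{-6})$ at every interior state of level $N_0$. At that level $\tau=\frac\lambda9(1+O(\lambda^{-1}\log\lambda))$, and the lemma follows. Q.E.D.

The next lemma extends this estimate to all lower levels, however unbalanced the state may be.

**LEMMA 6:** Let $z=(r,i)$ be interior, of level at most $N_0$. Let $\rho_1,\rho_2,\rho_3$ be independent gamma variables of unit scale with shapes $r_1^+,r_2^+,r_3^+$, and put $y_j=\sqrt{\rho_1\rho_2\rho_3}/\rho_j$. Uniformly in $z$,
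$$\lambda H(z)=\frac{\sqrt3}{4\pi}\,E\chi(y^\circ)+O(\lambda^{-1/40}).$$

**PROOF:** *A growing box.* For each class $j$, take an independent unit Poisson process with points $\Gamma^j_1<\Gamma^j_2<\cdots$. Start $\rho_j$ at its $r_j^+$th point. While the current class is $i$, hold $\rho_i$ fixed, and let $\log\rho_j$ and $\log\rho_l$ increase at equal rates. When one of them reaches its next point, its class becomes the current class.

The variables $\log(\Gamma^j_{m+1}/\Gamma^j_m)$ are independent exponentials with rates $m$. By their lack of memory, the sequence of classes has the law of the ascent from $z$.

Define $y(t)$ from $\rho(t)$ as in the statement, so that $\rho_j=y_iy_l$. While the class is $i$, only $y_i$ changes. Choose the time scale so that $y_i'=1$. Conditionally on $\rho(0)$, the later points are still unit Poisson processes. Hence $(y,i)$ is a Markov process, which jumps from $i$ to $j$ at rate $\rho_j'=y_l$.

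Put $Y=y^\circ$ and $S=\rho_1+\rho_2+\rho_3$, so that $S'=y_j+y_l$. The mean rate of change of $y_iv_i/S$ due to jumps is
$$\frac{y_l(y_jv_j-y_iv_i)+y_j(y_lv_l-y_iv_i)}S=-v_i.$$
This cancels $Y'=v_i$. Therefore
$$W=Y+\frac{y_i}Sv_i-\int\frac{y_jy_l}{S^2}\,v_i\,dt\tag{4}$$
is a local martingale. The integrand has norm at most $S^{-3/2}S'$. Since $\min_h y_h\le\sqrt S$, every side satisfies $y_h^2\le C(S+|Y|^2)$. The predictable quadratic variation of $W$ thus grows at rate at most
$$C\big(S^{-1}+|Y|^2S^{-2}\big)S'.\tag{5}$$

*The change in $\chi(Y)$.* Put $\sigma=\lambda^{1/10}$, and let $T_0$ be the first time that $S\ge\sigma$. With probability $1-O(1/\sigma)$, all $\rho_h(0)\ge1/\sigma$. On this event, either $T_0=0$, or all $y_h^2\le\sigma^3$ throughout $[0,T_0]$. In both cases
$$\chi(Y(T_0))-\chi(Y(0))=O(\sigma^3/\lambda).$$

Condition on the process up to $T_0$, and put $V=|Y(T_0)|+\sqrt\lambda$. Stop when $S\ge2N_0$ or $|Y-Y(T_0)|\ge V/2$. Until then the last two terms of (4) change by $O(\sigma^{-1/2}+V/\sigma)$, and (5) integrates to $O(\log N_0+V^2/\sigma)=O(V^2/\sigma)$. Doob's inequality gives
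$$E\sup|Y-Y(T_0)|^2=O(V^2/\sigma).$$
So with probability $1-O(\sigma^{-1/2})$, one has $|Y-Y(T_0)|\le V\sigma^{-1/4}$ until $S$ reaches $2N_0$. Since $(|Y|+\sqrt\lambda)|\nabla\chi(Y)|$ is bounded, $\chi(Y)$ then changes by $O(\sigma^{-1/4})$.

*Return to the counts.* Let $T$ be the time at which the ascent reaches level $N_0$, and let $r$ and $x$ now refer to that state. By Kolmogorov's inequality, with probability $1-O(\sigma^{-2})$,
$$|\Gamma^h_m-m|\le\sigma\sqrt{N_0}\qquad\text{for all }h\text{ and all }m\le N_0+1.$$
On this event $\rho_h(T)=r_h+O(\sigma\sqrt{N_0})$, and in particular $\sigma<S(T)<2N_0$.

If $|Y(T)|\le\lambda$ or $|x|\le\lambda\sqrt{N_0}$, then every $\rho_h(T)=N_0/3+O(\lambda\sqrt{N_0})$. Expanding $y$ about this point gives
$$Y(T)=-x\sqrt{3/N_0}+O(\sigma).$$
Otherwise $\chi(Y(T))$ and $\chi(x\sqrt{3/N_0})$ are both at most $e^{-\lambda}$. In either case they differ by $O(\sigma/\sqrt\lambda)$.

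Since $0\le\chi\le1$, these estimates together give
$$E\chi\big(x\sqrt{3/N_0}\big)=E\chi(Y(0))+O(\sigma^{-1/4}).$$
Now apply (2) and Lemma 5. Q.E.D.

**COROLLARY:** For the vertex-reinforced walk on a triangle with fixed positive integer initial weights, the probability that the weights ever equal $(n,n,n)$ is asymptotic to $3\sqrt3/(2\pi n\log n)$.

**PROOF:** After one step the walk corresponds to an interior state $z$. At level $3n$, $H$ equals $n/6$ when $r=(n,n,n)$ and vanishes otherwise. By (2), the probability from $z$ is $6H(z)/n$. For fixed $z$, $E\chi(y^\circ)\to1$ in Lemma 6. Q.E.D.

## 6. THREE EQUAL CLASSES

**PROOF OF THEOREM 3:** For $a,b\ge1$, let $p(a,b)$ be the probability that class 3 is exhausted first, leaving $a$ and $b$ objects in classes 1 and 2. The two possible preceding states give
$$p(a,b)=\frac{H((a,b,1),1)}b+\frac{H((a,b,1),2)}a.$$
Thereafter classes 1 and 2 alternate. If $a=b$, the remainder is zero. If $a>b$, it is $a-b-1$ with probability $a/(a+b)$, and $a-b$ otherwise. By symmetry, for every $\ell\ge0$,
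$$P(L_{3,n}=\ell)=6\sum_{b\ge1}\Big[\frac b{2b+\ell}\,p(b+\ell,b)+\frac{b+\ell+1}{2b+\ell+1}\,p(b+\ell+1,b)\Big].\tag{6}$$

Let $\Psi(a,b)$ denote $E\chi(y^\circ)$ when the gamma shapes are $a,b,1$. Explicitly,
$$\Psi(a,b)=E\exp\Big[-\frac1\lambda\Big(\frac{\rho_1\rho_2}{\rho_3}+\frac{\rho_1\rho_3}{\rho_2}+\frac{\rho_2\rho_3}{\rho_1}-\rho_1-\rho_2-\rho_3\Big)\Big].\tag{7}$$
Two bounds will be needed:
$$1-C\sqrt{ab/\lambda}\le\Psi(a,b)\le C\Big(\frac1a+\frac1b+\frac\lambda{ab}\Big).\tag{8}$$
The first follows from $1-e^{-u}\le\sqrt u$ and $Ey_h\le\sqrt{\pi ab}$. For the second, consider the event $\rho_1\ge a/2$, $\rho_2\ge b/2$, $\rho_3\le b/4$. It fails with probability $O(1/a+1/b)$. On it,
$$-\log\chi(y^\circ)\ge\frac{(y_3-y_2)^2}{2\lambda}=\frac{\rho_1(\rho_2-\rho_3)^2}{2\lambda\rho_2\rho_3}\ge\frac{ab}{32\lambda\rho_3}.$$
The bound now follows from $e^{-u}\le1/u$ and $E\rho_3=1$.

Let $\Sigma_\ell$ be the sum in (6), without the factor 6, with $p(a,b)$ replaced by
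$$\frac{\Psi(a+1,b)}b+\frac{\Psi(a,b+1)}a.$$
Suppose $\ell\le B\lambda$. The terms with $a+b\ge N_0$ contribute $O(e^{-c\lambda^3})$ to (6) by Lemma 2(a), and $o(1)$ to $\Sigma_\ell$ by (8). Lemma 6 applies to the other terms, and its errors sum to $O(\lambda^{-1/40}\log N_0)=o(1)$. Hence, uniformly,
$$\lambda P(L_{3,n}=\ell)=\frac{3\sqrt3}{2\pi}\,\Sigma_\ell+o(1).\tag{9}$$

*Small remainders.* Suppose $\ell+1\le\lambda$, and let $b_*\ge1$ solve $b_*(b_*+\ell)=\lambda$. If every $\Psi$ were replaced by 1, the $b$th term of $\Sigma_\ell$ would equal $1/(b+\ell)+1/b$. By (8), this replacement changes the term by $O(b^{-1}\sqrt{b/b_*})$ when $b\le b_*$. When $b>b_*$, the term itself is $O(b_*/b^2)$. Both bounds have sum $O(1)$, so
$$\Sigma_\ell=\sum_{b\le b_*}\Big(\frac1b+\frac1{b+\ell}\Big)+O(1)=\log\frac\lambda{\ell+1}+O(1).\tag{10}$$
With $\ell=0$, this proves the formula for $P(L_{3,n}=0)$.

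*Remainders of order $\log n$.* Suppose $(\ell+1)/\lambda\to w>0$. By (8), the $b$th term of $\Sigma_\ell$ is $O(b^{-2})$, uniformly in $n$. For fixed $b$, $\rho_1/\lambda\to w$ in probability in (7). The term therefore tends to
$$\frac1b\,Ee^{-w(\xi+1/\xi-1)},$$
where $\xi=\rho_2/\rho_3$ has density $b\,\xi^{b-1}(1+\xi)^{-b-1}$. Dominated convergence and summation of a geometric series give
$$\Sigma_\ell\to\int_0^\infty e^{-w(\xi+1/\xi-1)}\frac{d\xi}{1+\xi}=e^wK_0(2w).\tag{11}$$
The last equality is obtained by averaging the integral with its image under $\xi\mapsto1/\xi$.

Every sequence with $\ell\le B\lambda$ has a subsequence along which $(\ell+1)/\lambda$ converges. Since $K_0(2w)\sim\log(1/w)$ as $w\to0$, equations (9), (10) and (11) prove the uniform local statement. Finally,
$$\int_0^\infty e^wK_0(2w)\,dw=\frac12\int_0^\infty\frac{d\xi}{\xi^2-\xi+1}=\frac{2\pi}{3\sqrt3},$$
so $f$ has total mass one. Summing the local statement over compact subintervals of $(0,\infty)$ gives the convergence in distribution. Q.E.D.

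## REFERENCES

[1] Alter, R. and B. Lientz, "A Note on a Problem of Smirnov: A Graph Theoretic Interpretation," Nav. Res. Log. Quart. **17**, No. 3 (1970).

[2] Athreya, K. B. and S. Karlin, "Embedding of Urn Schemes into Continuous Time Markov Branching Processes and Related Limit Theorems," Ann. Math. Statist. **39**, 1801–1817 (1968).

[3] French, R. M. and P. Perruchet, "Generating Constrained Randomized Sequences: Item Frequency Matters," Behav. Res. Methods **41**, 1233–1241 (2009).

[4] Hwang, H.-K., M. Kuba, and A. Panholzer, "Analysis of Some Exactly Solvable Diminishing Urn Models," arXiv:2212.05091.

[5] Kendall, D. G., "Branching Processes since 1873," J. London Math. Soc. **41**, 385–406 (1966).

[6] Kingman, J. F. C. and S. E. Volkov, "Solution to the OK Corral Model via Decoupling of Friedman's Urn," J. Theoret. Probab. **16**, 267–276 (2003).

[7] Kolmogorov, A. N., "A Local Limit Theorem for Classical Markov Chains," Izv. Akad. Nauk SSSR Ser. Mat. **13**, 281–300 (1949).

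[8] Limic, V. and S. Volkov, "VRRW on Complete-like Graphs: Almost Sure Behavior," Ann. Appl. Probab. **20**, 2346–2388 (2010).

[9] Pemantle, R., "Vertex-Reinforced Random Walk," Probab. Theory Related Fields **92**, 117–136 (1992).

[10] Petrera, M. and Yu. B. Suris, "S. Kovalevskaya System, Its Generalization and Discretization," Front. Math. China **8**, 1047–1065 (2013).

[11] Sabot, C. and P. Tarrès, "Edge-Reinforced Random Walk, Vertex-Reinforced Jump Process and the Supersymmetric Hyperbolic Sigma Model," J. Eur. Math. Soc. **17**, 2353–2378 (2015).

[12] Sarmanov, O. V. and V. K. Zaharov, "A Combinatorial Problem of Smirnov," Dokl. Akad. Nauk SSSR **176** (1967).
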